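\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\tr{\mathrm{trace}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\title{Rows and Non-Zero Entries Needed for a Large\\ Constrained Minimal Singular Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how few rows, and how few non-zero entries, an $m\times n$ sensing matrix with unit columns can have if its $\ell_1$-constrained minimal singular value $\rho_s$ is close to one. We prove that every such matrix with $n\ge 4m$ satisfies $1-\rho_s^2\ge c\min\{1,\sqrt{sL/m}\}$, where $2\le s\le n$ and $L=\min\{\log s,\log(en/s)\}$. When $n$ is at most polynomial in $s$ and $\epsilon$ is below an absolute constant, the least number of rows giving $\rho_s\ge1-\epsilon$ is therefore of order $\min\{n,\epsilon^{-2}s\log(en/s)\}$. The same lower bound holds for the restricted isometry property. The density of the usual subgaussian matrices, in contrast, can be reduced polynomially. We show that this number of rows suffices with only $O(\epsilon^{-2}\sqrt s\log n)$ non-zero entries per column. For fixed $\epsilon$ and polynomial aspect ratios, this is roughly the square root of what the restricted isometry property requires. For large $n/m$, the exponent $1/2$ is optimal among matrices with orthogonal rows and among matrices with independent random signs.
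\end{abstract}

\section{Introduction}

In sparse recovery, a signal $x\in\R^n$ with at most $k$ non-zero components is estimated from
\begin{equation}\label{model}
y=Ax+w,
\end{equation}
where the sensing matrix $A\in\R^{m\times n}$ has fewer rows than columns and $w$ is noise. Tang and Nehorai \cite{TN} bounded the errors of the Basis Pursuit, the Dantzig selector, and the LASSO through one quantity, the $\ell_1$-constrained minimal singular value ($\ell_1$-CMSV) $\rho_s(A)$, with $s$ a multiple of $k$. They showed that a normalized subgaussian matrix has $\rho_s\ge 1-\epsilon$ once $m$ is of order $\epsilon^{-2}s\log n$, and they proposed $\rho_s$ as a criterion for sensing matrix design.

We ask what a designer can gain over the subgaussian matrix. The restricted isometry property (RIP) bounds $\|Ax\|_2$ from both sides, whereas the $\ell_1$-CMSV bounds it only from below. A design may therefore stretch some sparse vectors by a large factor, and this freedom might save rows or non-zero entries.

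The paper has three results. First, when $n$ is polynomial in $s$, $n\ge4m$, and $\epsilon$ is small, every design needs order $\epsilon^{-2}s\log(en/s)$ rows. Second, a random matrix with this many rows and $O(\epsilon^{-2}\sqrt s\log n)$ non-zero entries per column already has $\rho_s\ge1-\epsilon$. Third, for large $n/m$, order $\sqrt s$ entries per column are necessary if the rows are orthogonal or the signs of the entries are random.

Two lower bounds on $m$ are classical. Gelfand widths give order $s\log(n/s)$ rows, with no growth as $\epsilon\to0$ \cite{GG,FR}. Trace arguments of Welch type give order $\epsilon^{-2}s$, with no logarithm \cite[Ch.~6]{FR}. Alon's rank bound \cite{Alon} strengthens such arguments by a factor of about $\log n/\log m$, which is bounded in our range. To our knowledge, a bound containing both $\epsilon^{-2}$ and $\log(n/s)$ has not appeared, even for the RIP.

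As for density, Nelson and Nguyen \cite{NN}, improving on Chandar \cite{Chandar}, proved that RIP matrices with an optimal number of rows must have dense columns. Expander matrices are much sparser, but their guarantees are in the $\ell_1$ norm \cite{BGIKS}. The multi-scale sketches of \cite{GSTV} give $\ell_2$ error bounds with additional logarithmic factors in $m$. One-sided bounds are known to outperform the RIP for heavy-tailed matrices \cite{Oliveira,LM,DLR}. Those results depend on a moment or small-ball constant of the rows, which deteriorates as the rows become sparse.

Section \ref{sec:model} gives definitions and known bounds. Section \ref{sec:rows} presents the lower bound on the number of rows, which is proved in the Appendix. Section \ref{sec:random} analyzes sparse random matrices, and Section \ref{sec:limit} gives the lower bound on their density. Section \ref{sec:concl} concludes the paper.

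\section{The Constrained Minimal Singular Value and the Restricted Isometry Property}\label{sec:model}

\subsection{Definitions and Known Bounds}

Throughout, $s$ is an integer with $2\le s\le n$, logarithms are natural, and
\[
R=\log(en/s),\qquad L=\min\{\log s,\,R\}.
\]
The columns of $A$ are $a_1,\ldots,a_n$, and $e_1,\ldots,e_n$ is the standard basis. The letters $c$ and $C$ denote positive absolute constants.

\begin{defi}
The $\ell_1$-CMSV \cite{TN} and the minimal sparse singular value of $A$ are
\[
\rho_s(A)=\min_{x\ne0,\ \|x\|_1^2\le s\|x\|_2^2}\frac{\|Ax\|_2}{\|x\|_2},
\qquad
\phi_s(A)=\min_{x\ne0,\ \|x\|_0\le s}\frac{\|Ax\|_2}{\|x\|_2}.
\]
The restricted isometry constant $\delta_s(A)$ is the maximum of $|\|Ax\|_2^2-1|$ over $s$-sparse unit vectors.
\end{defi}

By the Cauchy--Schwarz inequality, $\rho_s\le\phi_s$. We will compare our results with the following.
\begin{enumerate}
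\item Error bounds \cite{TN}: Let $x$ in \eqref{model} be $k$-sparse. If $\|w\|_2\le\sigma$, the Basis Pursuit with tolerance $\sigma$ has $\ell_2$ error at most $2\sigma/\rho_{4k}$. If $\|A^Tw\|_\infty\le\lambda$, the Dantzig selector with tolerance $\lambda$ has $\ell_2$ error at most $4\sqrt k\lambda/\rho_{4k}^2$. A similar bound holds for the LASSO.
\item Dense matrices \cite{TN,MPT}: If $\sqrt mA$ has independent, identically distributed, isotropic subgaussian rows, then $\rho_s\ge1-\epsilon$ with high probability for $m$ of order $\epsilon^{-2}s\log n$. The estimates of \cite{MPT} allow $R$ in place of $\log n$.
\item Density under the RIP \cite{NN}: If $\delta_s$ is at most a small constant, $m=O(s\log(n/s))$, and $s<n/\mathrm{polylog}(n)$, then some column has $\Omega(s\log(n/s))$ non-zero entries.
\end{enumerate}

\subsection{From Sparse Vectors to All Vectors}

For a matrix with $\|a_j\|_2\le1$ for all $j$, put
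\begin{equation}\label{defQ}
\eta=1-\phi_s^2(A),\qquad Q=A^TA-(1-\eta)I,\qquad Q[x]=x^TQx.
\end{equation}
The form $Q[x]$ is non-negative on $s$-sparse vectors. Hence $0\le Q_{jj}\le\eta$ and $|Q_{ij}|\le\eta$. The next lemma is a case of Oliveira's transfer principle \cite{Oliveira}, proved by Maurey's sampling method.

\begin{lem}\label{lem:transfer}
For every $x\in\R^n$, we have $Q[x]\ge-\eta\|x\|_1^2/(s-1)$. In particular, $\eta\le1-\rho_s^2\le3\eta$.
\end{lem}
\begin{IEEEproof}
Let $\|x\|_1=1$. Let $z$ be the sum of $s$ independent vectors, each equal to $\mathrm{sign}(x_j)e_j$ with probability $|x_j|$. Then $z$ is $s$-sparse, so $0\le\E Q[z]\le s(s-1)Q[x]+s\eta$. The second assertion follows from $s/(s-1)\le2$.
\end{IEEEproof}

\section{Number of Measurements Required by the $\ell_1$-CMSV}\label{sec:rows}

Our lower bound applies to every sensing matrix. It makes no assumption on the upper restricted isometry constant.

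\begin{thm}\label{thm:rows}
Suppose $n\ge4m$ and the columns of $A\in\R^{m\times n}$ have norm at most one. Then
\begin{equation}\label{main}
1-\rho_s^2(A)\ \ge\ 1-\phi_s^2(A)\ \ge\ c\min\left\{1,\sqrt{\frac{sL}{m}}\right\}.
\end{equation}
\end{thm}

The proof in the Appendix builds a vector that would violate Lemma \ref{lem:transfer} if \eqref{main} failed. It has two steps.
\begin{enumerate}
\item For any sufficiently spread weights on the columns, find a direction in which $Q$ is negative. The direction is a single spike plus a response that is small in the weighted $\ell_2$ norm.
\item Move repeatedly along such directions, using the current vector to define the weights. A response that is smaller than the current coordinates only redistributes their mass, so it costs entropy but no $\ell_1$ norm. Larger responses do cost $\ell_1$ norm, and this cost is made small by choosing the step size among about $\log s$ scales.
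\end{enumerate}
The available entropy accounts for the term $R$ in $L$, and the number of scales accounts for the term $\log s$.

\begin{cor}\label{cor:rows}
There is an absolute constant $\epsilon_0>0$ with the following property. If $n\le s^K$ and $0<\epsilon\le\epsilon_0$, then the least number of rows of a matrix with $n$ unit columns and $\rho_s\ge1-\epsilon$ is
\[
\Theta\big(\min\{n,\ \epsilon^{-2}s\log(en/s)\}\big),
\]
with constants depending only on $K$.
\end{cor}
\begin{IEEEproof}
Here $R\le2K\log s$, so $L\ge R/(2K)$. If $m\le n/4$ and $\epsilon_0<c/2$, then \eqref{main} gives $2\epsilon\ge c\sqrt{sL/m}$. The upper bound is given by the identity matrix or by Theorem \ref{thm:sparse} below.
\end{IEEEproof}

Applying Theorem \ref{thm:rows} to $A/\sqrt{1+\delta_s}$ shows that $2\delta_s$ is also at least the right side of \eqref{main}. The lower bound of Corollary \ref{cor:rows} thus holds for the requirement $\delta_s\le\epsilon$ as well.

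Since \eqref{main} bounds $\phi_s$, it limits every decoder. There are two $k$-sparse signals at distance at least $2\sigma/\phi_{2k}$ whose measurements are within $2\sigma$ of each other. The worst-case error under noise of norm $\sigma$ is therefore at least $\sigma/\phi_{2k}$.

One cannot replace $L$ by $R$ for all parameters. DeVore's matrices \cite{DeVore} with $n=m^{3/2}$ have coherence at most $2/\sqrt m$, so that $1-\rho_s^2\le2s/\sqrt m$. This is of smaller order than $\sqrt{sR/m}$ when $s=o(\log n)$.

\section{$\ell_1$-Constrained Minimal Singular Values of Sparse Random Matrices}\label{sec:random}

In this section the entries of $A$ are independent. Each equals $1/\sqrt d$ with probability $d/(2m)$, equals $-1/\sqrt d$ with the same probability, and is zero otherwise. We assume $0<\epsilon<1$ and
\begin{equation}\label{params}
C_0\epsilon^{-2}sR\le m\le n,\qquad C_0\epsilon^{-1}\sqrt{m\log n}\le d\le m,
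\end{equation}
where $C_0$ is a sufficiently large absolute constant.

We need four standard facts. In all of them the $X_r$ are independent, and the $\varepsilon_r$ are independent uniform signs.
\begin{itemize}
\item[(F1)] If $X_r\ge0$, then $\Pr\{\sum X_r\le\E\sum X_r-\epsilon\}\le\exp(-\epsilon^2/(2\sum\E X_r^2))$ \cite{Maurer}.
\item[(F2)] If $\E X_r=0$, $|X_r|\le U$, and $\sum\E X_r^2\le V$, then $(\E|\sum X_r|^q)^{1/q}\le C(\sqrt{qV}+qU)$ for $q\ge2$. This is Bernstein's inequality \cite{BLM}.
\item[(F3)] For a class of centered functions, $\E\sup_f|\sum f(X_r)|\le2\E\sup_f|\sum\varepsilon_rf(X_r)|$. If the $\varphi_r$ are $1$-Lipschitz and vanish at zero, then $\E\sup_z|\sum\varepsilon_r\varphi_r(z_r)|\le2\E\sup_z|\sum\varepsilon_rz_r|$ over any bounded set of vectors $z$ \cite{LT}.
\item[(F4)] Let the $X_r$ be identically distributed and $Z=\sup_f|\sum f(X_r)|$, where every $f$ is centered, $|f|\le U$, and $\sum\E f^2(X_r)\le V$. Then $Z\le2\E Z+\sqrt{2V\gamma}+2U\gamma$ with probability at least $1-e^{-\gamma}$ \cite{Bousquet}.
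\end{itemize}

A sparse matrix can map a sparse vector to one with a few very large entries. For a lower bound, we may cut these entries off. Put
\[
b=(\epsilon d)^{-1/2},\qquad t=\lceil m/d\rceil,\qquad \psi(z)=\max\{-b,\min\{z,b\}\},
\]
and apply $\psi$ to vectors componentwise. Since $\psi$ is odd and $1$-Lipschitz,
\begin{equation}\label{split}
\|A(u+v)\|_2^2\ge\|\psi(Au)\|_2^2+2\langle\psi(Au),\psi(Av)\rangle+\|\psi(Av)\|_2^2 .
\end{equation}
We will let $u$ approximate the $t$ largest components of the signal, and let $v$ hold the rest. Note that \eqref{params} implies
\begin{equation}\label{budget}
\epsilon^2d\ge\tfrac12C_0^2\,t\log n .
\end{equation}
By Chernoff's bound, except with probability $2ne^{-\epsilon^2d/3}$,
\begin{equation}\label{cols}
\big|\|a_j\|_2^2-1\big|\le\epsilon\quad\text{for all }j.
\end{equation}

For a fixed $x$ with $\|x\|_2\le2$, expanding the fourth moment gives
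\[
M(x):=\sum_r\E(Ax)_r^4\le\frac{3\|x\|_2^4}{m}+\frac{\|x\|_4^4}{d}\le\frac{64}{d}.
\]
As $z^2-\psi(z)^2\le z^4/b^2$, we have $\E\|\psi(Ax)\|_2^2\ge\|x\|_2^2-64\epsilon$. So (F1) yields
\begin{equation}\label{fixed}
\Pr\big\{\|\psi(Ax)\|_2^2<\|x\|_2^2-65\epsilon\big\}\le\exp\big(-\epsilon^2/(2M(x))\big).
\end{equation}
We now treat the three terms of \eqref{split}.

\emph{The large components.} Let $\mathcal U$ be the set of $t$-sparse vectors of norm at most one whose entries are multiples of $\epsilon/t$. Since $t\le n$ and $1/\epsilon\le n$, we have $|\mathcal U|\le(3n^3)^t\le n^{5t}$. By \eqref{fixed}, except with probability $n^{5t}e^{-\epsilon^2d/128}$,
\begin{equation}\label{head}
\|\psi(Au)\|_2^2\ge\|u\|_2^2-65\epsilon\quad\text{for all }u\in\mathcal U .
\end{equation}

\emph{The cross term.} Fix $u\in\mathcal U$ and put $Y=\psi(Au)$. Let $Z_u$ be the supremum of $|\langle Y,\psi(Av)\rangle|$ over the $s$-sparse $v$ of norm at most one that vanish on the support of $u$. For such $v$, the variable $(Av)_r$ is symmetric and independent of $Y_r$. The summands $Y_r\psi((Av)_r)$ are thus centered and bounded by $b^2$, and their variances sum to at most $1/m$.

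Apply (F3), conditionally on $A$ in its second part, with $z_r=Y_r(Av)_r$ and $\varphi_r(z)=Y_r\psi(z/Y_r)$. (Take $\varphi_r=0$ if $Y_r=0$.) This gives
\[
\E Z_u\le4\,\E\sup_v|\langle v,\xi\rangle|,\qquad \xi_j=\sum_r\varepsilon_rY_rA_{rj},
\]
where $j$ ranges outside the support of $u$. Take $q=2R$. H\"older's inequality gives $|\langle v,\xi\rangle|\le s^{1/2-1/q}\|\xi\|_q$, and (F2) applies to $\xi_j$ with $V=1/m$ and $U=b/\sqrt d$. Because $(n/s)^{1/q}\le\sqrt e$,
\[
\E Z_u\le C\sqrt s\left(\sqrt{\frac Rm}+\frac{R}{d\sqrt\epsilon}\right)\le\epsilon .
\]
The last step uses \eqref{params} and $R\le2\log n$. Now use (F4) with $\gamma=\epsilon^2d$. Except with probability $n^{5t}e^{-\epsilon^2d}$,
\begin{equation}\label{cross}
Z_u\le6\epsilon\quad\text{for all }u\in\mathcal U .
\end{equation}

\emph{The small components.} These are present only if $t<s$. Let $\mathcal G$ be the set of $s$-sparse $v'\in s^{-1/2}\mathbb Z^n$ with $\|v'\|_2\le2$ and $\|v'\|_\infty\le2/\sqrt t$. The integer vector $\sqrt sv'$ has $\ell_1$ norm at most $2s$, so
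\[
|\mathcal G|\le\binom ns2^s\binom{3s}{s}\le e^{4sR}.
\]
On $\mathcal G$ we have the better bound $M(v')\le48/m+16/(td)\le64/m$. Hence, except with probability $\exp(4sR-\epsilon^2m/128)$,
\begin{equation}\label{grid}
\|\psi(Av')\|_2^2\ge\|v'\|_2^2-65\epsilon\quad\text{for all }v'\in\mathcal G .
\end{equation}

We pass from this coarse grid to all vectors by random rounding, as in \cite{Livshyts}. Fix $A$ satisfying \eqref{cols} and \eqref{grid}. Let $v$ be $s$-sparse with $\|v\|_2\le1$ and $\|v\|_\infty\le1/\sqrt t$. Round its entries independently, and without bias, to adjacent multiples of $s^{-1/2}$. This produces $v+\zeta\in\mathcal G$ with $\|\zeta\|_2\le1$. Concavity of $\min\{\cdot,b^2\}$ gives
\begin{align*}
\E_\zeta\|\psi(A(v+\zeta))\|_2^2&\le\sum_r\min\{(Av)_r^2+\E_\zeta(A\zeta)_r^2,\ b^2\}\\
&\le\|\psi(Av)\|_2^2+(1+\epsilon)\E_\zeta\|\zeta\|_2^2 .
\end{align*}
By \eqref{grid}, the left side is at least $\|v\|_2^2+\E_\zeta\|\zeta\|_2^2-65\epsilon$. The rounding variance cancels up to a factor $\epsilon$, and we obtain
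\begin{equation}\label{tail}
\|\psi(Av)\|_2^2\ge\|v\|_2^2-66\epsilon .
\end{equation}

By \eqref{params} and \eqref{budget}, the four failure probabilities add up to at most $e^{-c\epsilon^2d}$. Suppose none of the failures occurs, and let $x$ be an $s$-sparse unit vector. Write $x=u_0+v$, where $u_0$ contains the $t$ largest components, so that $\|v\|_\infty\le1/\sqrt t$. Round $u_0$ toward zero to get $u\in\mathcal U$ with $\|u-u_0\|_1\le\epsilon$. Then $\|u\|_2^2\ge\|u_0\|_2^2-2\epsilon$ and $\|A(u-u_0)\|_2\le2\epsilon$.

Substituting \eqref{head}, \eqref{cross}, and \eqref{tail} in \eqref{split} gives $\|A(u+v)\|_2^2\ge1-145\epsilon$. Therefore $\phi_s(A)\ge1-147\epsilon$. Let $\hat A$ be $A$ with its columns scaled to unit norm. By \eqref{cols}, $\phi_s(\hat A)\ge1-148\epsilon$, and Lemma \ref{lem:transfer} gives $\rho_s(\hat A)\ge1-900\epsilon$. Replacing $\epsilon$ by $\epsilon/900$ proves the following theorem.

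\begin{thm}\label{thm:sparse}
There are absolute constants $C_0$ and $c$ such that, for $0<\epsilon<1$ and $m,d$ satisfying \eqref{params}, the following holds with probability at least $1-e^{-c\epsilon^2d}$. Every column of $\hat A$ has unit norm and at most $2d$ non-zero entries, and $\rho_s(\hat A)\ge1-\epsilon$. In particular, for all $2\le s\le n$ there are matrices with unit columns, $\rho_s\ge1-\epsilon$,
\[
O\big(\epsilon^{-2}s\log(en/s)\big)\ \text{rows, and}\ \ O\big(\epsilon^{-2}\sqrt s\log n\big)\ \text{non-zero entries per column.}
\]
\end{thm}

For the last assertion, take $m=\lceil C_0^2\epsilon^{-2}sR\rceil$ and the least $d$ allowed by \eqref{params}. Then $d\le m$ because $sR\ge\log n$. If this $m$ exceeds $n$, take the identity matrix.

With $s=4k$ and $\epsilon=1/2$, the Basis Pursuit has error at most $4\sigma$ and the Dantzig selector has error at most $16\sqrt k\lambda$. The matrix has $O(k\log(en/k))$ rows and can be applied to a vector in $O(n\sqrt k\log n)$ operations. When $n$ is a fixed power of $k$ greater than one, the bound of \cite{NN} shows that no RIP matrix has these parameters for large $k$.

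\section{Limits on the Column Sparsity}\label{sec:limit}

We next show that the factor $\sqrt s$ is needed in two classes of matrices. The first contains all unit-norm tight frames. The second allows an arbitrary pattern of magnitudes, and it contains the matrices of Section \ref{sec:random} conditioned on their support. The proof cancels a column by means of the columns that share a row with it. Guruswami, Manohar, and Mosheiff \cite{GMM} used such cancellation along trees for random signed biregular matrices.

\begin{thm}\label{thm:limit}
Let $A\in\R^{m\times n}$ have unit columns, each with at most $d$ non-zero entries. Suppose that either the rows of $A$ are mutually orthogonal, or $A$ is obtained by multiplying the entries of a fixed matrix by independent uniform signs. Then
\[
\E\rho_s^2(A)\le\E\phi_s^2(A)\le\frac{9m}{n}+\frac{(d+1)^2}{s-1},
\]
where the expectations are omitted in the first case.
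\end{thm}
\begin{IEEEproof}
We may assume that $n>9m$ and that no row is zero. Put $D_r=\sum_jA_{rj}^2$, $D=\mathrm{diag}(D_r)$, and $\kappa_j=\sum_rA_{rj}^2/D_r$. These do not depend on the signs, and $\sum_j\kappa_j=m$. Let $A'$ consist of the $n'\ge n-m$ columns with $\kappa_j\le1$. For orthogonal rows, the $\kappa_j$ are the diagonal entries of a projection, so $A'=A$. Define
\[
K=A'^TD^{-1}A',\qquad \Sigma=A'A'^T,\qquad x_j=e_j-Ke_j\in\R^{n'} .
\]
Then $\sum_j\|x_j\|_2^2\ge n'-2\,\tr(K)\ge n'-2m$.

Let $F$ have entries $|A'_{rj}|/\sqrt{D_r}$. Its rows have norm at most one and its columns are $d$-sparse, so the Cauchy--Schwarz inequality gives $\|F^Tz\|_2^2\le d\|z\|_2^2$. Since $\|Ke_j\|_1\le(F^TF\mathbf 1)_j$, it follows that $\sum_j\|x_j\|_1^2\le(d+1)^2n'$.

Next,
\[
\sum_j\|A'x_j\|_2^2=n'-2\,\tr(\Sigma D^{-1}\Sigma)+\sum_{p,q,r}\frac{\Sigma_{pq}\Sigma_{qr}\Sigma_{rp}}{D_qD_r}.
\]
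The trace is at least $\sum_r\Sigma_{rr}^2/D_r\ge\sum_r(2\Sigma_{rr}-D_r)\ge n'-m$. In the triple sum, the terms with $p=q=r$ contribute at most $n'$. For orthogonal rows, all other terms vanish. For random signs and distinct indices,
\[
\E\Sigma_{pq}^2=\sum_j(A'_{pj}A'_{qj})^2,\qquad
\E\,\Sigma_{pq}\Sigma_{qr}\Sigma_{rp}=\sum_j(A'_{pj}A'_{qj}A'_{rj})^2 .
\]
As $\Sigma_{rr}\le D_r$, each of the three types of terms with exactly two equal indices contributes at most $\sum_j\kappa_j\le m$ in expectation. The terms with three distinct indices contribute at most $\sum_{\kappa_j\le1}\kappa_j^2\le m$. Hence $\E\sum_j\|A'x_j\|_2^2\le6m$.

Summing Lemma \ref{lem:transfer} over the $x_j$, extended by zeros, now gives
\[
(n'-2m)\,\E\phi_s^2\le6m+\frac{(d+1)^2n'}{s-1}.
\]
The claim follows from $\phi_s\le1$ and $n'\ge8n/9$.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

For $n$ polynomial in $s$ and small $\epsilon$, we determined up to a constant factor the number of measurements needed for $\rho_s\ge1-\epsilon$. In this range, optimizing the $\ell_1$-CMSV cannot do essentially better than the smaller of a subgaussian matrix and the identity. The one-sided nature of the $\ell_1$-CMSV does help with density: for fixed $\epsilon$, order $\sqrt s\log n$ non-zero entries per column suffice.

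Two gaps remain. Theorem \ref{thm:rows} does not match the upper bound when $n$ is superpolynomial in $s$. Theorem \ref{thm:limit} does not cover every sparse matrix, and for fixed $\epsilon$ it differs from Theorem \ref{thm:sparse} by a factor $\log n$.

\appendices
\section{Proof of Theorem \ref{thm:rows}}

We use the notation \eqref{defQ} and set
\[
\theta=\min\left\{1,\sqrt{\frac{sL}{64m}}\right\},\qquad p=\frac{\theta^2m}{s}\le\frac L{64}.
\]
We suppose that $\eta\le\theta/2500$ and derive a contradiction. This proves \eqref{main} with $c=1/20000$.

The Gram matrix $G=A^TA$ has rank at most $m$, diagonal entries in $[1-\eta,1]$, and other entries in $[-\eta,\eta]$. From $\tr(G)^2\le m\|G\|_F^2$ and $n\ge4m$ we get $(1-\eta)^2\le1/4+m\eta^2$. Thus $\eta\ge1/(4\sqrt m)$, and in particular
\begin{equation}\label{welch}
\theta^2m\ge64 .
\end{equation}

1) \emph{A negative direction.} We first set aside $2m$ columns that represent all the others. This is a standard maximum-volume argument \cite{MO}.

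\begin{lem}\label{lem:volume}
There is a set $T$ of $2m$ indices such that, for each $j\notin T$, we have $a_j=A_Tk_j$ with $\|k_j\|_2\le1$.
\end{lem}
\begin{IEEEproof}
Work in the column space of $A$, and choose $T$ to maximize $\det(A_TA_T^T)$. Fix $j\notin T$, and put $\Sigma=\sum_{i\in T\cup\{j\}}a_ia_i^T$ and $l_i=a_i^T\Sigma^{-1}a_i$. These $2m+1$ numbers sum to at most $m$. Removing column $i$ multiplies $\det\Sigma$ by $1-l_i$, so $l_j$ is the least of them, and $l_j<1/2$.

In the identity $a_j=\sum_{i\in T\cup\{j\}}(a_i^T\Sigma^{-1}a_j)a_i$, the coefficient of $a_j$ is $l_j$, and the squares of all coefficients sum to $l_j$. Solving for $a_j$ gives $\|k_j\|_2^2=l_j/(1-l_j)\le1$.
\end{IEEEproof}

Let $S$ be the complement of $T$ and $N=|S|\ge n/2$. Let $\nu^0$ equal $1/N$ on $S$ and zero on $T$. Changing signs of columns affects neither $\eta$ nor Lemma \ref{lem:volume}. Under random sign changes, the mean of $Q[\nu^0]$ is at most $\eta/N$. We may therefore assume that
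\begin{equation}\label{start}
Q[\nu^0]\le2\eta/s .
\end{equation}

\begin{lem}\label{lem:direction}
Let $\omega$ be a probability vector with support $U\subseteq S$ and $\|\omega\|_\infty\le1/(\theta^2m)$. There are an index $J$, a number $|\alpha|\le6$, and a vector $h$ supported in $U$ such that
\[
\sum_jh_j=0,\qquad \sum_{j\in U}\frac{h_j^2}{\omega_j}\le\theta^2m,\qquad Q[\alpha e_J+h]\le-\theta .
\]
\end{lem}
\begin{IEEEproof}
Put $\lambda=1/(\theta m)$, $W=\mathrm{diag}(\omega_j)_{j\in U}$, and
\[
B_0=W^{1/2}Q_{UU}W^{1/2},\qquad q_J=(\sqrt{\omega_j}\,Q_{jJ})_{j\in U},\qquad z_0=(\sqrt{\omega_j})_{j\in U}.
\]
Let $B$ be the compression of $B_0+\lambda I$ to the hyperplane $z_0^\perp$. We claim that some $J$ and some $z\perp z_0$ satisfy
\begin{equation}\label{claim}
2q_J^Tz-z^TBz>\theta/16 .
\end{equation}
Given this, the bound $Q_{JJ}\le\eta\le\theta/32$ yields
\[
Q[e_J-W^{1/2}z]\le-\theta\left(\frac1{32}+\frac{\|z\|_2^2}{\theta^2m}\right).
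\]
The lemma then holds with $\alpha=(1/32+\|z\|_2^2/(\theta^2m))^{-1/2}$ and $h=-\alpha W^{1/2}z$.

Suppose \eqref{claim} fails for all $J$ and $z$. Let $P$ and $P'$ be the spectral projections of $B$ for the eigenvalues at most $2\lambda$ and greater than $2\lambda$, respectively. Then $I=z_0z_0^T+P+P'$. The matrix
\[
\Gamma=W^{1/2}A_U^TA_UW^{1/2}=B_0+(1-\eta)W
\]
has trace at least $1-\eta\ge62/64$. We bound the three parts of this trace.

First, by \eqref{welch},
\[
z_0^T\Gamma z_0=\|A\omega\|_2^2\le\|\omega\|_\infty+\eta\le3/64 .
\]

Second, the choice $z=Pq_J/(2\lambda)$ shows that $\|Pq_J\|_2^2\le\lambda\theta/8=1/(8m)$. By Lemma \ref{lem:volume}, $A_U=A_TK$ with $\|KW^{1/2}\|_F\le1$. Since $T$ and $U$ are disjoint, the columns of $W^{1/2}A_U^TA_T$ are the vectors $q_J$, $J\in T$. Hence
\[
\tr(P\Gamma)\le\Big(\sum_{J\in T}\|Pq_J\|_2^2\Big)^{1/2}\|KW^{1/2}\|_F\le\frac12 .
\]

Third, let $v_i$ be orthonormal eigenvectors of $B$ spanning the range of $P'$, with eigenvalues $\beta_i>2\lambda$. The choice $z=\sum_i(q_J^Tv_i)v_i/\beta_i$ shows that
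\[
\sum_i(q_J^Tv_i)^2/\beta_i\le\theta/16 .
\]
Average this over $J\in U$ with weights $\omega_J$. Because
\[
\sum_{J\in U}\omega_J(q_J^Tv_i)^2=\|B_0v_i\|_2^2\ge(\beta_i-\lambda)^2\ge\beta_i^2/4,
\]
we get $\sum_i\beta_i\le\theta/4$. So $P'$ has rank at most $\theta/(8\lambda)=\theta^2m/8$, and
\[
\tr(P'\Gamma)\le\sum_i\beta_i+\|\omega\|_\infty\,\mathrm{rank}(P')\le\frac38 .
\]
The three parts sum to at most $59/64$, a contradiction.
\end{IEEEproof}

2) \emph{The walk.} The evolving weights below are inspired by stochastic localization \cite{Eldan}. The choice of signs by a potential function follows algorithms in discrepancy theory \cite{LRR}. For $\nu$ positive on $S$ and zero on $T$, define
\[
H(\nu)=\sum_{j\in S}\Big(\nu_j\log(N\nu_j)-\nu_j+\frac1N\Big).
\]
Every term of this sum is non-negative. Call a triple $(\nu,y,t)$, with $y\in\R^n$ and $0\le t\le2/s$, \emph{admissible} if
\begin{align}
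\big|\|\nu\|_1-1\big|&\le st/8,\qquad \|y\|_1\le7st,\label{inv1}\\
Q[\nu+y]+\frac{H(\nu)}{4\theta m}&\le\frac{2\eta}{s}-\frac{\theta t}{2}.\label{inv2}
\end{align}
By \eqref{start}, the triple $(\nu^0,0,0)$ is admissible. We show that from any admissible triple one obtains another with $t$ larger by at least $1/s^2$. Since $t\le2/s$, this is the required contradiction.

By \eqref{inv1}, $\|\nu+y\|_1\le16$, so Lemma \ref{lem:transfer} gives $Q[\nu+y]\ge-512\eta/s$. With \eqref{inv2}, this implies
\[
\frac{H(\nu)}{4\theta m}+\frac{\theta t}{2}\le\frac{514\eta}{s}\le\frac{\theta}{4s}.
\]
Therefore
\begin{equation}\label{slack}
H(\nu)\le p,\qquad t\le1/(2s).
\end{equation}

Call $j\in S$ heavy if $\nu_j>1/(2sp)$. Since $p\le R/64$, a heavy index satisfies
\[
\frac{N\nu_j}{e}\ge\frac{n}{4esp}\ge\frac{16e^{R-2}}{R}\ge e^{R/2},
\]
so it contributes at least $\nu_jR/2$ to $H(\nu)$. By \eqref{slack}, the heavy indices have total mass at most $2p/R\le1/32$. As $\|\nu\|_1\ge3/4$, the other indices have mass at least $1/2$.

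Let $\omega$ be the restriction of $\nu$ to those other indices, normalized to sum to one. Then $\omega_j\le2\nu_j\le1/(\theta^2m)$ on its support. Lemma \ref{lem:direction} supplies $J$, $\alpha$, and $h$, with
\begin{equation}\label{energy}
\sum_{j\in S}h_j^2/\nu_j\le2\theta^2m=2sp .
\end{equation}

We now choose the step size. For $\tau>0$, let $g_\tau$ be the restriction of $h$ to the indices with $\tau|h_j|>\nu_j/2$. Integrating each coordinate separately gives
\[
\int_0^\infty\frac{\|g_\tau\|_1}{\tau}\,\frac{\mathrm d\tau}{\tau}=2\sum_{j\in S}\frac{h_j^2}{\nu_j}\le4sp .
\]
The interval $[1/s,1/\sqrt s]$ has measure $\frac12\log s$ with respect to $\mathrm d\tau/\tau$. It therefore contains a $\tau$ such that
\begin{equation}\label{big}
\tau\|g_\tau\|_1\le\frac{8sp}{\log s}\,\tau^2\le\frac{s\tau^2}{8}.
\end{equation}
For this $\tau$, define
\[
\nu^\pm=\nu\pm\tau(h-g_\tau),\qquad y^\pm=y\pm\tau(\alpha e_J+g_\tau),\qquad t'=t+\tau^2 .
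\]
By \eqref{slack}, $t+1/s^2\le t'\le2/s$. Also $\nu^\pm\ge\nu/2$, so $\nu^\pm$ is positive on $S$. Since $\sum_jh_j=0$, the mass of $\nu$ changes by at most $\tau\|g_\tau\|_1\le s\tau^2/8$. The $\ell_1$ norm of $y$ grows by at most $6\tau+s\tau^2/8\le7s\tau^2$. So both signs preserve \eqref{inv1}.

It remains to check \eqref{inv2}. The average of $Q[\nu^\pm+y^\pm]$ over the two signs is
\[
Q[\nu+y]+\tau^2Q[\alpha e_J+h]\le Q[\nu+y]-\theta\tau^2 .
\]
For $|\xi|\le1/2$, we have $(1+\xi)\log(1+\xi)+(1-\xi)\log(1-\xi)\le2\xi^2$. With \eqref{energy}, this shows that the average of $H(\nu^\pm)$ is at most $H(\nu)+2\theta^2m\tau^2$. On average, the left side of \eqref{inv2} thus decreases by at least $\theta\tau^2/2$. One of the two triples $(\nu^\pm,y^\pm,t')$ is therefore admissible, and the proof is complete. \hfill$\blacksquare$

\end{document}
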